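# THE PRICE OF ADAPTING TO THE MISCLASSIFICATION COST IN CONDITIONAL PROBABILITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether an estimator of a conditional probability can converge at the minimax rate while its plug-in classifiers converge at the minimax rate for every misclassification cost. Suppose that, over a given class, the squared $L_2$ risk can be made $O(n^{-a})$ and the excess classification risk at some cost can be made $O(n^{-b})$, where $0<a<1$ and $0<b\le1$. For estimators that keep the first rate, the best classification exponent that can be guaranteed for arbitrary classes, at all costs simultaneously, is
$$\min\{b,\ \max(2b-a,\ (2+2b-a)/4)\}.$$
Our lower and upper bounds agree up to logarithmic factors. The exponent is smaller than $b$ exactly when $b<a$ and $a+2b>2$, which requires $a>2/3$. For every $a\in(2/3,1)$ a polynomial loss also occurs for a convex class bounded away from 0 and 1, at a fixed cost and for infinitely many $n$. The upper bound comes from a method that combines an estimator with a family of classifiers whose risk bounds are known.

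*Key words and phrases:* Conditional probability, cost-sensitive classification, loss adaptation, minimax lower bound, plug-in classifier.

## 1. Introduction

This paper concerns the use of one estimated conditional probability for many classification problems. The data are independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with $Y\in\{0,1\}$. The feature $X$ has distribution $\mu$, and $f(x)=P(Y=1\mid X=x)$. If a false positive costs $t$ and a false negative costs $1-t$, the Bayes rule predicts 1 when $f(x)\ge t$. A main reason for estimating $f$ is that one estimate $\hat f$ then provides a classifier $1\{\hat f\ge t\}$ for every cost $t$.

Yang (2000, Theorem 3) combines estimation procedures so as to attain the minimax squared $L_2$ rate over each of countably many classes. The classes are convex, share a member bounded away from 0 and 1, and are rate-regular, meaning that halving the sample does not change the order of the minimax risk. His Section 5 transfers this property to classification. The excess risk of a plug-in rule is at most of the order of the square root of the estimation risk, and for many standard classes this is the minimax classification rate (Yang (1999)). The square-root bound holds at every cost. It does not, however, give optimality for classes on which classification is easier than that, as can happen under a margin condition (Audibert and Tsybakov (2007)).

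We determine how far the transfer can be extended. Countably many costs chosen in advance can always be served by one rate-optimal estimator. For all costs at once, the answer changes at the estimation rate $n^{-2/3}$. If the minimax estimation rate is $n^{-a}$ with $a\le2/3$, a rate-optimal estimator can match every attainable classification rate $n^{-b}$, $b\le1$, up to logarithmic factors. If $2/3<a<1$, the worst-case loss is a factor $n^{(3a-2)/6}$, again up to logarithms. For example, there is a class with estimation rate $n^{-5/6}$ and classification risk $O(n^{-3/4})$ uniformly over a set of costs. Every rate-optimal estimator for this class has plug-in risk at least $n^{-2/3}$, up to logarithms, at some cost in the set.

The closest lower bound we know is that of Cai, Low and Zhao (2007). They show that rate-optimal global estimation over a Besov ball can force a logarithmic loss in pointwise estimation. We borrow their idea of spreading a global risk constraint over many local alternatives and then changing measure, as in Brown and Low (1996). Here the alternatives are placed in the gaps of a Cantor set of costs, and the loss is polynomial.

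The closest upper bounds come from omniprediction (Gopalan, Kalai, Reingold, Sharan and Wieder (2022); Okoroafor, Kleinberg and Kim (2025)). In particular, Gibbs and Tibshirani (2025) merge classifiers for a grid of costs into one predictor, with an additive penalty of order $n^{-1/2}$ up to logarithms. Regret bounds that depend on the loss are obtained in sequential prediction by Frongillo, Luo, Mehta and Schneider (2026), by Liu, Luo and Ratliff (2026), and in arXiv:2612.25866. These concern worst-case regret, which for a classification loss corresponds at best to the rate $n^{-1/2}$. The conflict found here lies entirely at faster rates.

Section 2 defines the risks and treats countably many costs. Section 3 gives the lower bounds. Section 4 describes a combining method, and Section 5 shows that it attains the optimal exponent. All proofs are in Section 6.

## 2. Risks and the Adaptation Exponent

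**A. Risks.** The excess loss of a classifier $\kappa$ at cost $t$ is
$$L_t(f,\kappa)=\int|f-t|\,1\{\kappa\ne1\{f\ge t\}\}\,d\mu=\int\big[(f-t)_+-(f-t)\kappa\big]\,d\mu .$$
At $t=1/2$ this is half the excess error probability. For a real function $g$, we write $L_t(f,g)$ for the loss of $1\{g\ge t\}$. The norm $\|\cdot\|$ is that of $L_2(\mu)$.

For a class $\mathcal F$ and a procedure $\delta$ producing estimators $\hat f_n$, let
$$R(\mathcal F;n;\delta)=\sup_{f\in\mathcal F}E\|f-\hat f_n\|^2,\qquad r_t(\mathcal F;n;\delta)=\sup_{f\in\mathcal F}EL_t(f,\hat f_n).$$
The minimax risks $R(\mathcal F;n)$ and $r_t(\mathcal F;n)$ are the infima over $\delta$. In the second infimum the procedure may depend on $t$, so all classifiers are allowed. Our combining methods do not use $\mu$. The upper bounds therefore remain true when $\mathcal F$ is a set of pairs $(f,\mu)$. Throughout,
$$n_*=\lfloor n/(\log n)^2\rfloor .$$

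**B. Countably many costs.** A list of costs fixed in advance causes no difficulty.

**Proposition 1.** *Let $\mathcal F$ be any class and let $t_1,t_2,\ldots\in(0,1)$ be distinct. Suppose that $R(\mathcal F;n)\le S_n$ and $r_{t_j}(\mathcal F;n)\le\rho_{j,n}$ for positive numbers $S_n$ and $\rho_{j,n}$. Then some procedure $\delta$ satisfies $R(\mathcal F;n;\delta)=O(S_n)$ and, for each $j$, $r_{t_j}(\mathcal F;n;\delta)=O(\rho_{j,n})$.*

The proof minimizes a weighted sum of the losses. This device is close to the reduction of Langford and Zadrozny (2005) and to the pooling of forecasts in Neyman and Roughgarden (2023).

**C. The exponent.** For $0<a<1$ and $0<b\le1$, define
$$\beta=\beta(a,b)=\min\Big\{b,\ \max\Big(2b-a,\ \frac{2+2b-a}{4}\Big)\Big\}.$$
Then $\beta<b$ exactly on the set
$$\mathcal D=\{(a,b):\ b<a<1,\ a+2b>2\},$$
the open triangle with vertices $(2/3,2/3)$, $(1,1/2)$ and $(1,1)$. On $\mathcal D$ we have $1/2<\beta<1$, and we put
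$$\nu=\min(1-\beta,\ 2\beta-1)\in(0,1/3].$$

## 3. Lower Bounds

In this section $X$ is uniform on $[0,1]$. Procedures may use full knowledge of the class and may be randomized.

**A. General classes.**

**Theorem 1.** *Let $(a,b)\in\mathcal D$. There are a class $\mathcal F$ of functions with values in $[1/8,7/8]$, a compact set $T\subset[1/4,3/4]$ of positive measure, and a constant $c_0>0$ with the following properties. First,*
$$R(\mathcal F;n)\asymp n^{-a},\qquad \sup_{t\in T}r_t(\mathcal F;n)=O(n^{-b}).$$
*Second, let $\delta$ be any procedure with $R(\mathcal F;n;\delta)=O(n^{-a})$. For every sufficiently large $n$ there is a $t\in T$ with*
$$r_t(\mathcal F;n;\delta)\ge c_0\,n^{-\beta}(\log n)^{-5}. \tag{1}$$
*Moreover, the set of $t\in T$ for which (1) holds for infinitely many $n$ is dense in $T$.*

The class has a baseline function that lies slightly below a different cost on each of many small regions. An alternative raises the function well above that cost on one region, but not by enough to be detected reliably. A classifier built for that cost simply predicts 1 on the region, and loses little under the baseline. An estimator that serves all the costs must be biased upward on all the regions, and the accumulated bias spoils its $L_2$ rate.

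**B. Convex classes.** Convexity does not remove the obstruction.

**Theorem 2.** *Let $(a,b)\in\mathcal D$ satisfy*
$$(2a-1)\nu<1-a. \tag{2}$$
*There is a convex class $\bar{\mathcal F}$ of functions with values in $[1/8,7/8]$ and with $R(\bar{\mathcal F};n)\asymp n^{-a}$ for which the following holds. For every procedure $\delta$ with $R(\bar{\mathcal F};n;\delta)=O(n^{-a})$, there are a cost $t\in[1/4,3/4]$ and an infinite set of sample sizes along which*
$$r_t(\bar{\mathcal F};n)\le r_t(\bar{\mathcal F};n_*)=O(n^{-b}),\qquad r_t(\bar{\mathcal F};n;\delta)\ge c_0\,n^{-\beta}(\log n)^{-5}.$$

**Remarks.** 1. Condition (2) is automatic when $a<4/5$, since $\nu\le1/3$. For any $a\in(2/3,1)$ it holds when $b$ is close enough to $a$, since $\nu\to1-a$ as $b\uparrow a$. We do not know whether $\beta$ remains the optimal exponent for convex classes when (2) fails.

2. The class $\bar{\mathcal F}$ satisfies all the assumptions of Theorem 3 of Yang (2000). Under those assumptions, therefore, no combining method can add rate-optimal classification at every cost to the conclusion of that theorem, even for a single class.

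3. The unfavorable cost depends on the procedure. Proposition 1 shows that this dependence is unavoidable.

## 4. Method of Adaptation

Let $\mathcal F$ be any class. The method uses numbers
$$S\ge R(\mathcal F;\lfloor n/3\rfloor)+1/n,\qquad \rho_t=r_t(\mathcal F;n_*)+1/n. \tag{3}$$
It builds a function $p$ that is good for estimation and a function $q$ that is good for classification. It then moves $p$ toward $q$ wherever the squared loss can afford the move.

Let $\ell=\lceil\log_2n\rceil$, $J=2^\ell$ and $G=\{1/J,\ldots,(J-1)/J\}$. The numbers $(i+1/2)/J$, $0\le i<J$, are called midpoints. Let $\bar\rho_t$ be $\rho_t$ rounded up to an integer power of two; it takes at most $\ell+2$ values. With a large universal constant $A\ge128$, put
$$\sigma_t=A\ell\bar\rho_t,\qquad \eta=A\ell/n\le\sigma_t .$$
For $t\in G$, let $\gamma_t$ be the distance from $t$ to the next point $s>t$ of $G$ with $\sigma_s\le\sigma_t$, or to 1 if there is none. Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$.

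*Step 1.* From the first part compute an estimator with values in $[0,1]$ and maximum risk at most $2S$. Round its values to the nearest midpoint and call the result $p$.

*Step 2.* Divide the second part into as many groups of size $n_*$ as possible. For each $t\in G$, compute from each group a classifier whose maximum risk at cost $t$ is at most $2\rho_t$. Let $\kappa_t$ be their majority vote.

*Step 3.* Order $G$ by increasing $\bar\rho_t$. Among points with the same $\bar\rho_t$, numbered $1,2,\ldots$ from left to right, put first those whose number is divisible by a higher power of two. Break the remaining ties arbitrarily.

For each $x$, run a binary search starting from $(0,1)$. Take the first grid point $s$, in this order, inside the current open interval. Keep the part above $s$ if $\kappa_s(x)=1$, and the part below $s$ otherwise. When no grid point remains, let $q(x)$ be the midpoint of the interval.

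*Step 4.* For a set $B$ of features, let $\hat\mu(B)$ and $\hat\Gamma_t(B)$ be the averages of $1_B(X_i)$ and $(Y_i-t)1_B(X_i)$ over the third part. Put $W(B)=\sqrt{\eta\hat\mu(B)}+\eta$.

For $t\in G$, let $\mathcal I_t$ be the following partition of $(0,t]$. It consists of $(t-1/J,t]$ and the maximal dyadic intervals $I=(i2^{-j},(i+1)2^{-j}]$, $j\le\ell$, that satisfy $\sup I+|I|\le t$.

Go through $t\in G$ in decreasing order. For each $I\in\mathcal I_t$, with $d=|I|$, form the *block*
$$B=\{x\text{ not yet moved}:\ p(x)\in I,\ q(x)>t\}.$$
Move this block, by setting $\hat f=t+1/(2J)$ on it, if at least one of the following holds:

- (M1) $d\le\sqrt S$;
- (M2) $d\,\ell\,\sigma_t\le S\gamma_t$;
- (M3) $\hat\mu(B)\ge8\sigma_t/d+\eta$;
- (M4) $\hat\Gamma_t(B)\ge W(B)$.

This sweep acts on $\{p<q\}$. Treat $\{p>q\}$ by its mirror image under $y\mapsto1-y$. Finally, set $\hat f=p$ at all points that were never moved.

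## 5. Adaptation Risk Bound

**Theorem 3.** *There are universal constants $C$ and $n_0$ such that, for any class $\mathcal F$, any $n\ge n_0$, and $S$ and $\rho_t$ as in (3), the estimator of Section 4 satisfies*
$$\sup_{f\in\mathcal F}E\|f-\hat f\|^2\le CS$$
*and, for every $t\in(0,1)$,*
$$\sup_{f\in\mathcal F}EL_t(f,\hat f)\le C(\log n)^5\left[\rho_t+\min\left\{\frac{\rho_t^2}{S},\ \Big(\frac{\rho_t}{n\sqrt S}\Big)^{1/2}\right\}\right]. \tag{4}$$

**Corollary 1.** *Suppose that $R(\mathcal F;n)=O(n^{-a})$ with $0<a<1$. There is a procedure $\delta$ with $R(\mathcal F;n;\delta)=O(n^{-a})$ that has both of the following properties.*

(i) *For every $t\in(0,1)$ and $b\in(0,1]$ with $r_t(\mathcal F;n)=O(n^{-b})$,*
$$r_t(\mathcal F;n;\delta)=O\big(n^{-\beta(a,b)}(\log n)^9\big).$$

(ii) *Uniformly in $t\in(0,1)$,*
$$\frac{r_t(\mathcal F;n;\delta)}{r_t(\mathcal F;n_*)+1/n}=O\Big((\log n)^5\max\{1,\ n^{(3a-2)/6}\}\Big).$$

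*For $(a,b)\in\mathcal D$, the exponent $\beta$ in* (i) *cannot be increased. For $2/3<a<1$, the exponent $(3a-2)/6$ in* (ii) *cannot be decreased.*

**Remark.** The method adapts to the cost for a given class, whose risk bounds enter through (3). The powers of $\log n$ have not been optimized.

## 6. Proof of the Results

**Proof of Proposition 1.** At sample size $n$, take an estimator $\hat f$ with values in $[0,1]$ and classifiers $\kappa_1,\ldots,\kappa_n$ whose maximum risks are at most $2S_n$ and $2\rho_{j,n}$. Put $w_0=1/S_n$, $w_j=2^{-j}/\rho_{j,n}$ and
$$\Psi_x(u)=w_0(u-\hat f(x))^2+\sum_{j=1}^nw_j\big[(u-t_j)_+-(u-t_j)\kappa_j(x)\big].$$
Then $\Psi_x\ge0$ and $E\int\Psi_x(f(x))\,\mu(dx)\le4$.

The minimizer $v=v(x)$ of $\Psi_x$ over the real line lies in $[0,1]$. By the first-order condition, there are subgradients $\theta_j$ of $(\cdot-t_j)_+$ at $v$ such that
$$\Psi_x(u)-\Psi_x(v)=w_0(u-v)^2+\sum_{j=1}^nw_j\big[(u-t_j)_+-(u-t_j)\theta_j\big].$$
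Here $\theta_j=1\{v\ge t_j\}$ unless $v=t_j$, in which case $\theta_j\in[0,1]$.

Set $g=v$, except that $g=v-\epsilon$ when $v=t_j$ and $\theta_j<1/2$. Choose $0<\epsilon\le\sqrt{S_n}$ smaller than all distances among $0,t_1,\ldots,t_n$. Rounding $\theta_j$ in this way at most doubles its term. Hence
$$w_0\|f-g\|^2+\sum_{j=1}^nw_jL_{t_j}(f,g)\le2\int\Psi_x(f(x))\,\mu(dx)+2 .$$
The right side has expectation at most 10, which gives the result. ∎

**Proof of Theorem 1.**

*The parameters.* For $k\ge1$, let
$$n_k=(8\cdot2^kk^7)^{1/\nu},\qquad h_k=k^5n_k^{\beta-1},\qquad m_k=k^{-10}n_k^{1-2\beta},\qquad u_k=\min\{h_k/4,\ k^9n_k^{2\beta-1-b}\}.$$
The ratios $n_{k+1}/n_k$ are bounded and at least 8, and $\log n_k\asymp k$. From the definitions,
$$h_k,\,m_k\le\frac{2^{-k}}{8k^2},\qquad m_kh_k^2=\frac1{n_k},\qquad m_kh_k=\frac{n_k^{-\beta}}{k^5},\qquad m_ku_k\le\frac{n_k^{-b}}k. \tag{5}$$
Since $\beta<b$, the minimum defining $u_k$ equals its second entry for large $k$. The definition of $\beta$ gives
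$$\nu+2\beta-1-2b=\min(\beta-2b,\ 4\beta-2-2b)=-a.$$
Consequently, for large $k$,
$$2^km_ku_k^2=(k/8)\,n_k^{-a}. \tag{6}$$

*The set of costs.* Let $T_0=[1/4,3/4]$. Obtain $T_k$ by deleting the open middle interval of length $h_k$ from each of the $2^{k-1}$ components of $T_{k-1}$. By (5), the total length deleted is less than $1/6$. Thus each component of $T_k$ has length at least $2^{-k}/3$, and $T=\bigcap_kT_k$ has measure greater than $1/3$.

Write the intervals deleted at stage $k$ as $(e,e+h_k)$, $e\in\mathcal E_k$. Then $\mathcal E_k\subset T$, and its points are more than $h_k$ apart.

*The class.* Choose pairwise disjoint intervals $B_e\subset[0,1/2]$, of length $m_k$ for $e\in\mathcal E_k$. This is possible by (5). Let $f_0$ increase linearly from $e-2u_k$ to $e-u_k$ on $B_e$. Let $f_0=1/8$ on the rest of $[0,1/2]$ and $f_0=7/8$ on $(1/2,1]$. Put $f_e=f_0+h_k1_{B_e}$.

Partition $(1/2,1]$ into intervals $D_j$, $j\ge1$, with lengths proportional to $j^{-1/(1-a)}$. Let $\mathcal F$ consist of the functions that agree on $[0,1/2]$ with $f_0$ or with some $f_e$, and that equal a constant in $[13/16,7/8]$ on each $D_j$. The intervals $D_j$ serve only to make the estimation rate exactly $n^{-a}$.

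*The minimax estimation risk.* The constant on $D_j$ has an unbiased estimator with variance at most $1/(n\mu(D_j))$. Using it when $\mu(D_j)\ge1/n$, and a fixed value otherwise, gives risk on $(1/2,1]$ at most
$$\sum_j\min\{1/n,\ \mu(D_j)\}=O(n^{-a}).$$
For the reverse bound, draw the constants independently and uniformly from $\{13/16,7/8\}$. Each $D_j$ with $\mu(D_j)\le1/(2n)$ contains no observation with probability at least $1/2$. These intervals have total length of order $n^{-a}$, so the Bayes risk is at least of that order.

On $B_e$, $e\in\mathcal E_k$, write $f=f_0+\xi_em_k^{-1/2}$. By (5), $\xi_e\in\{0,n_k^{-1/2}\}$. The estimator
$$\hat\xi_e=\frac1{n\sqrt{m_k}}\sum_{i=1}^n(Y_i-f_0(X_i))1_{B_e}(X_i)$$
is unbiased and has variance at most $1/n$. The stages with $n_k\le n$ contain at most $n$ points $e$, and they satisfy $1/m_k=O(n/\log n)$. By Bernstein's inequality there is a $\tau=C\sqrt{\log n/n}$, with $C\ge1$, such that with probability at least $1-1/n$,
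$$|\hat\xi_e-\xi_e|\le\tau\quad\text{for all }e\in\mathcal E_k\text{ with }n_k\le n. \tag{7}$$

Call stage $k$ *resolved* if $n_k^{-1/2}>2\tau$. Under (7), $f$ is identified exactly on the intervals of the resolved stages. Using $f_0$ on the rest of $[0,1/2]$ costs at most $4\tau^2=o(n^{-a})$, because at most one $\xi_e$ is nonzero. Hence $R(\mathcal F;n)\asymp n^{-a}$.

*The minimax classification risk.* Fix $t\in T$. Outside the intervals $B_e$ the Bayes decision is known. On the resolved stages, use the identified function.

On every other $B_e$, predict 1 if $t\le e$ and 0 otherwise. On this interval $e-2u_k\le f<e+h_k$, while $t\notin(e,e+h_k)$. So the rule has no loss there unless
$$e-2u_k<t\le e. \tag{8}$$
When (8) holds, we say that $t$ is *exposed* to $e$; the loss on $B_e$ is then at most $2m_ku_k$. A given $t$ is exposed to at most one point of each stage.

The first unresolved stage $k_0$ has $n_{k_0}\asymp n/\log n$ and $k_0\asymp\log n$. By (5), uniformly in $t\in T$,
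$$r_t(\mathcal F;n)\le\frac1n+\sum_{k\ge k_0}\frac{2n_k^{-b}}k=O(n^{-b}).$$

*The lower bound.* Let $\delta$ produce $\hat f_n$ and have maximum estimation risk $O(n^{-a})$. Given a large $n$, choose $k$ with $n_{k-1}<n\le n_k$. For $e\in\mathcal E_k$, let
$$\varphi_e=m_k^{-1}\,\mu\{x\in B_e:\ \hat f_n(x)\ge e-u_k/2\}\in[0,1].$$
Write $E_0$ and $E_e$ for expectation under $f_0$ and $f_e$. Since $f_0\le e-u_k$ on $B_e$,
$$E_0\|\hat f_n-f_0\|^2\ge\frac{m_ku_k^2}4\sum_{e\in\mathcal E_k}E_0\varphi_e .$$
By (6) and $n\asymp n_k$, the average of $E_0\varphi_e$ over $\mathcal E_k$ is $O(1/k)$.

For one observation, the chi-square divergence of the law under $f_e$ from the law under $f_0$ is
$$\int_{B_e}\frac{h_k^2}{f_0(1-f_0)}\,d\mu\le\frac{10}{n_k}.$$
The likelihood ratio of the sample therefore has second moment at most $\exp(10)$. By the Cauchy–Schwarz inequality,
$$E_e\varphi_e\le\exp(5)\,(E_0\varphi_e)^{1/2}.$$
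Call $e$ *bad at $n$* if $E_e\varphi_e\le1/2$. By Markov's inequality, the proportion of $\mathcal E_k$ that is bad at $n$ tends to one.

Let $e$ be bad at $n$, and let $t$ belong to $V_e=T\cap(e-u_k/2,e]$. The plug-in rule predicts 0 on at least a fraction $1-\varphi_e$ of $B_e$. On $B_e$ we have $f_e-t\ge h_k-2u_k\ge h_k/2$. Hence
$$E_eL_t(f_e,\hat f_n)\ge\frac{m_kh_k}4=\frac{n_k^{-\beta}}{4k^5}\ge c_0\,n^{-\beta}(\log n)^{-5}. \tag{9}$$
Since $e\in V_e$, this proves (1).

*A fixed cost.* We use the following observation. If $\mathcal E_k'\subset\mathcal E_k$ and $|\mathcal E'_k|/|\mathcal E_k|\to1$, then
$$\bigcap_{j\ge1}\ \bigcup_{k\ge j}\ \bigcup_{e\in\mathcal E_k'}V_e\quad\text{is dense in }T. \tag{10}$$
Indeed, $V_e=T\cap(e-u_k/2,e+h_k)$ is open in $T$. A component of $T_i$ contains a proportion $2^{-i}$ of $\mathcal E_k$ for every $k>i$, so it meets $\mathcal E_k'$ for large $k$. Thus for each $j$ the union in (10) is open and dense in $T$, and Baire's theorem applies.

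Taking $\mathcal E'_k$ to be the set of points that are bad at $\lfloor n_k\rfloor$ proves the last assertion. ∎

**Proof of Theorem 2.** Keep the preceding construction. Define $\bar{\mathcal F}$ like $\mathcal F$, but allow on $[0,1/2]$ every function
$$f_0+\sum_e\theta_e(f_e-f_0),\qquad \theta_e\ge0,\quad\sum_e\theta_e\le1 .$$
This class is convex and contains $\mathcal F$. Now $\xi_e=\theta_en_k^{-1/2}$ for $e\in\mathcal E_k$, and (7) still holds with probability at least $1-1/n$.

*Estimation.* For $n_k\le n$, estimate $\xi_e$ by $\hat\xi_e1\{\hat\xi_e>2\tau\}$. For $n_k>n$, estimate it by zero; these stages contribute at most $1/n$ to the loss. Truncate the resulting function to $[0,1]$.

Under (7), the error in each coefficient with $n_k\le n$ is at most $3\min(\xi_e,\tau)$. Since $2^k\le n_k^\nu$,
$$\sum_{e\in\mathcal E_k}\min(\xi_e,\tau)^2\le\min\{n_k^\nu\tau^2,\ \tau n_k^{-1/2}\}\le\tau^{(2+2\nu)/(1+2\nu)} .$$
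The last step takes a geometric mean with weights $1/(1+2\nu)$ and $2\nu/(1+2\nu)$. There are $O(\log n)$ such stages, and (2) says that $(1+\nu)/(1+2\nu)>a$. The risk on $[0,1/2]$ is therefore $o(n^{-a})$, and $R(\bar{\mathcal F};n)\asymp n^{-a}$.

*Classification.* Let $t\in T$ and $e\in\mathcal E_j$. The rule described before (8) still has no loss on $B_e$ unless $t$ is exposed to $e$, and its loss is then at most $2m_ju_j$.

Alternatively, on $B_e$ one may plug in $f_0+\hat\xi_em_j^{-1/2}$, computed from $n_*$ observations. This rule errs only where $|f-t|\le\Delta$, with $\Delta=|\hat\xi_e-\xi_e|m_j^{-1/2}$. As $f$ has slope $u_j/m_j$ on $B_e$, the loss is at most $m_j\Delta^2/u_j$. Its mean is at most $1/(n_*u_j)$. Thus
$$r_t(\bar{\mathcal F};n_*)\le\sum_{j:\ t\text{ is exposed at stage }j}\min\Big\{2m_ju_j,\ \frac1{n_*u_j}\Big\}. \tag{11}$$

*Choice of the cost.* Call $e\in\mathcal E_k$ *isolated* if no point of $V_e$ is exposed at a stage $j$ with $\sqrt k\le j<k$. We show that most points of $\mathcal E_k$ are isolated.

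Suppose that $t\in V_e$ is exposed to $e'\in\mathcal E_j$, where $j<k$. The points $t$ and $e$ lie in the same component of $T_{k-1}$, and $e'\ge t$ is the right endpoint of some component of $T_{k-1}$. Hence the component of $T_k$ that begins at $e+h_k$ lies in $(e'-2u_j,e']$.

These components are disjoint for different $e$ and have length at least $2^{-k}/3$. So each $e'$ accounts for at most $6\cdot2^ku_j$ points $e$. Stage $j$ thus accounts for a proportion at most $6\cdot2^ju_j\le j^{-2}$ of $\mathcal E_k$. Summing over $j\ge\sqrt k$ shows that the proportion of isolated points tends to one.

Apply (10) to the points that are both isolated and bad at $\lfloor n_k\rfloor$. This gives a cost $t$ that lies in $V_e$ for such an $e\in\mathcal E_k$ for infinitely many $k$. At the corresponding sizes $n=\lfloor n_k\rfloor$, the lower bound is (9). Also $1/u_j\le\exp(Cj)$ for a constant $C$, so (5) and (11) give
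$$r_t(\bar{\mathcal F};n_*)\le\sum_{j<\sqrt k}\frac1{n_*u_j}+\sum_{j\ge k}2m_ju_j\le n^{-1+o(1)}+O(n^{-b})=O(n^{-b}).\qquad∎$$

**Proof of Theorem 3.** Fix $f\in\mathcal F$, and let $C$ denote universal constants. Step 1 gives $E\|f-p\|^2\le5S$.

*The majority votes.* For large $n$, the number $H$ of groups in Step 2 is at least $(\log n)^2/4$. By Markov's inequality, the classifier of a group has loss above $16\rho_t$ with probability at most $1/8$. By Hoeffding's inequality, at most $H/4$ groups do so, except with probability $\exp(-H/32)$.

When this holds, wherever the majority errs, at least $H/4$ of the remaining groups err. A union bound shows that, for large $n$ and with probability at least $1-1/n$,
$$L_t(f,\kappa_t)\le64\rho_t\quad\text{for all }t\in G. \tag{12}$$

*The binary search.* Call $s\in G$ an *ancestor* of $t\in G$ if $s$ comes first, in the order of Step 3, among the grid points between $s$ and $t$ inclusive.

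Suppose that $f(x)<t<q(x)$. At the step where $t$ leaves the search interval, the chosen point $s$ is an ancestor of $t$ with $s\ge t$ and $\kappa_s(x)=1$. So $\kappa_s$ loses $s-f(x)\ge t-f(x)$ at $x$. The case $q(x)<t<f(x)$ is symmetric. Hence $L_t(f,q)$ is at most the sum of $L_s(f,\kappa_s)$ over the ancestors $s$ of $t$.

Every ancestor has $\bar\rho_s\le\bar\rho_t$. Two ancestors with the same $\bar\rho_s$ cannot have numbers exactly divisible by the same power of two, since some point between them would precede both. So there are at most $\ell$ ancestors for each value of $\bar\rho_s$. Under (12),
$$L_t(f,q)\le128\,\ell\bar\rho_t\le\sigma_t\quad\text{for all }t\in G. \tag{13}$$

*The blocks.* Every maximal interval $I\in\mathcal I_t$ of length $d$ satisfies $2d\le t-\inf I<4d$. Hence there are at most two of each length, and $|\mathcal I_t|\le2\ell$. For every $I\in\mathcal I_t$ and every midpoint $z\in I$,
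$$d/2\le t-z,\qquad t+1/(2J)-z\le4d. \tag{14}$$

If $t<t'$, each member of $\mathcal I_t$ is contained in a member of $\mathcal I_{t'}$. So for $I\in\mathcal I_t$, the points with $p\in I$ that were moved earlier in the sweep form a set $\{p\in I,\ q>t'\}$ for some $t'\le1$. It follows that every block is a *rectangle* $\{p\in I,\ q\in I'\}$, where $I$ and $I'$ are intervals with endpoints in $G\cup\{0,1\}$.

There are at most $J^4$ rectangles, and they do not depend on the third part of the sample. Put $\Gamma_t(B)=\int_B(f-t)\,d\mu$. If $A$ is large enough, Bernstein's inequality shows that, with probability at least $1-1/n$, all rectangles $B$ and all $t\in G$ satisfy
$$\mu(B)\le2\hat\mu(B)+\eta,\qquad\hat\mu(B)\le2\mu(B)+\eta,\qquad|\hat\Gamma_t(B)-\Gamma_t(B)|\le W(B). \tag{15}$$

All losses are at most one, so the failure of (13) or (15) adds at most $2/n$ to each risk. From now on assume both. Any block for which (M3) fails then has
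$$\hat\mu(B)\le9\sigma_t/d,\qquad\mu(B)\le19\sigma_t/d. \tag{16}$$
We analyze the sweep on $\{p<q\}$. The mirror sweep obeys the same bounds.

*The squared loss.* The moved blocks are disjoint. By (14), they contribute at most $16\sum d^2\mu(B)$ to $\|\hat f-p\|^2$. We bound this sum in three parts.

Blocks satisfying (M1) contribute at most $S$.

Next consider a block satisfying (M3) or (M4). Since $q>t$ on $B$, (13) gives $\Gamma_t(B)\ge-\sigma_t$. Under (M3) we have $\mu(B)\ge4\sigma_t/d$, and under (M4) we have $\Gamma_t(B)\ge0$. In both cases $\Gamma_t(B)\ge-d\,\mu(B)/4$. By (14), the mean of $f-p$ on $B$ is then at least $d/4$, so
$$d^2\mu(B)\le16\int_B(f-p)^2\,d\mu .$$
These blocks contribute at most $16\|f-p\|^2$.

The remaining moved blocks satisfy (M2) and (16), so $d^2\mu(B)\le19\sigma_td$. For a given $t$, their lengths $d$ sum to at most $5S\gamma_t/(\ell\sigma_t)$. The intervals $(t,t+\gamma_t)$ with a common value of $\sigma_t$ are disjoint, whence $\sum_t\gamma_t\le\ell+2$. These blocks contribute at most $95S(\ell+2)/\ell$.

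Altogether $\|\hat f-p\|^2\le C(S+\|f-p\|^2)$, which proves the first assertion.

*The classification loss.* Fix $t\in G$. The value $\hat f(x)$ always lies between $p(x)$ and $q(x)$. Thus
$$U_t=\{\hat f<t<q\}$$
is exactly the union of the blocks that were formed at $t$ and not moved at that step. The difference $L_t(f,\hat f)-L_t(f,q)$ equals $\Gamma_t(U_t)$ plus the corresponding term for the mirror sweep. In view of (13), it suffices to bound $\Gamma_t(U_t)$ from above. We do so in two ways.

For each block in $U_t$, the failure of (M4) gives $\Gamma_t(B)\le2W(B)$. The failure of (M1) and (M3) gives $\hat\mu(B)\le9\sigma_t/\sqrt S$. Hence
$$\Gamma_t(U_t)\le C\ell\left[\Big(\frac{\eta\sigma_t}{\sqrt S}\Big)^{1/2}+\eta\right]\le C\ell^2\left[\Big(\frac{\rho_t}{n\sqrt S}\Big)^{1/2}+\rho_t\right]. \tag{17}$$

For the second bound, write $\sigma=\sigma_t$. Let $t=s_0<\cdots<s_M$ be the grid points $s\ge t$ with $\sigma_s\le\sigma$, and let $s_{M+1}=1$. For $0\le i\le M$,
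$$\int_{U_{s_i}}(s_i-p)\,d\mu\le152\,\ell\sigma,\qquad (s_{i+1}-s_i)\,\mu(U_{s_i})\le\frac{38\,\ell^2\sigma^2}S,\qquad\int_{\{q<s_{i+1}\}}(f-s_{i+1})_+\,d\mu\le\sigma. \tag{18}$$
The first inequality follows from (14) and (16). The second follows from (16) and the failure of (M2), because $s_{i+1}-s_i\le\gamma_{s_i}<d\ell\sigma/S$ for each block in $U_{s_i}$. The third follows from (13), and is trivial for $i=M$.

Partition $U_t$ into the sets $Q_i=U_t\cap\{s_i<q<s_{i+1}\}$. Note that $Q_{i'}\subset U_{s_i}$ whenever $i'\ge i$. Divide the indices into at most $\ell+1$ ranges: the index 0 alone, and, for $1\le j\le\ell$, the indices with $2^{-j}\le s_i-t<2^{1-j}$.

Consider one range $i_1\le i\le i_2$. On its sets $Q_i$ we have $s_{i_2}-t\le2(s_{i_1}-t)\le2(s_{i_1}-p)$. On $Q_i$ with $i<i_2$, we have $q<s_{i_2}$ and
$$f-t\le(f-s_{i_2})_++2(s_{i_1}-p).$$
On $Q_{i_2}$, we have $q<s_{i_2+1}$ and
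$$f-t\le(f-s_{i_2+1})_++(s_{i_2+1}-s_{i_2})+2(s_{i_1}-p).$$
By (18), the range contributes at most $2\sigma+38\ell^2\sigma^2/S+304\ell\sigma$ to $\Gamma_t(U_t)$. Summing over the ranges gives
$$\Gamma_t(U_t)\le C\big(\ell^3\rho_t+\ell^5\rho_t^2/S\big). \tag{19}$$
Together, (13), (17) and (19) prove (4) for $t\in G$.

For any other $t\in(0,1)$, choose $t'\in G\cup\{0,1\}$ with $t'-1/(2J)<t\le t'+1/(2J)$. Since $\hat f$ takes midpoint values, its plug-in rules at $t$ and $t'$ coincide. The loss of a fixed classifier is 1-Lipschitz in the cost. Therefore $L_t(f,\hat f)\le L_{t'}(f,\hat f)+1/n$, and $\rho_{t'}\le2\rho_t$ if $t'\in G$. If $t'\in\{0,1\}$, then $L_{t'}(f,\hat f)=0$. So (4) holds for all $t$. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $S$ equal to a sufficiently large multiple of $n^{-a}$. In (i) we have $\rho_t=O(n^{-b}(\log n)^2)$, and substitution in (4) gives the stated rate.

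For (ii), bound the minimum in (4) by the geometric mean of its entries with weights $1/3$ and $2/3$. This mean equals $\rho_t\,n^{-1/3}S^{-1/2}=O(\rho_t\,n^{(3a-2)/6})$.

The optimality of $\beta$ follows from the last assertion of Theorem 1. For the optimality in (ii), apply Theorem 1 with $b=a/2+1/3$. When $2/3<a<1$, this gives $(a,b)\in\mathcal D$, $\beta=2/3$ and $b-\beta=(3a-2)/6$. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608-633.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13**, 1-19.

Frongillo, R., Luo, H., Mehta, N. A. and Schneider, J. (2026). Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

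Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. In *Proc. 13th Innovations in Theoretical Computer Science Conference*.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. In *Proc. 10th International Workshop on Artificial Intelligence and Statistics*.

Liu, J., Luo, H. and Ratliff, L. J. (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

*Near-optimal regret in U-calibration for every proper loss* (2026). arXiv:2612.25866.

Neyman, E. and Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. *Oper. Res.* **71**, 2175-2195.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

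Yang, Y. (1999). Minimax nonparametric classification, part I: rates of convergence. *IEEE Trans. Inform. Theory* **45**, 2271-2284.

Yang, Y. (2000). Adaptive estimation in pattern recognition by combining different procedures. *Statist. Sinica* **10**, 1069-1089.
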